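# The Exact Cost of Resampling Weighted $v$-Statistics of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the cost of an exact permutation moment grows with its order. For a weighted $v$-statistic of fixed rank $k$, the $r$-th moment can be computed in time $\exp(O(r^{k/(k+1)}))$, up to a factor polynomial in the input size. We prove that the exponent $k/(k+1)$ is optimal for every $k$ under the randomized exponential time hypothesis. The lower bound holds for the linear statistic, for every nondegenerate second order statistic, and for explicit statistics of all higher orders. It holds even when the data are independent and uniformly random. The corresponding bootstrap moments take polynomial time. We also show that the exact Spearman test with ties is #P-hard, and that its null distribution for random data with $g$ levels cannot be computed in time $2^{O(g^{1-\varepsilon})}n^{O(1)}$ under the same hypothesis.

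## 1 Introduction

A permutation or bootstrap test compares a statistic with its values over all resamplings of the data. There are $n!$ or $n^n$ resamplings, so exact calculation needs a shortcut. For two-sample statistics with small integer scores, the permutation distribution is available in polynomial time [17]. For the correlation statistics of Pitman and Spearman, the exact methods in use take exponential time [1, 19].

Moments offer another route. Zhou, Park and Fu [20] expressed the $r$-th resampling moment of any weighted $v$-statistic as a sum over the orbits of a finite group action. This costs polynomial time for each fixed $r$. Chen, Zhang and Liu [8] later described the cost of related sums by treewidth. However, the number of orbits grows quickly with $r$. It is $\exp(\Theta(\sqrt r))$ for first order statistics and $r^{\Theta(r)}$ for second order statistics. If the orbits could be summed in time polynomial in $r$, then moments would give the entire distribution of a correlation test in polynomial time. How much of this enumeration is necessary?

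We answer this question for statistics of bounded rank, which include correlation statistics, the RV coefficient and their higher order analogues. For rank $k$, it is enough to enumerate $\exp(O(r^{k/(k+1)}))$ orbits, and under a standard hypothesis no algorithm has a smaller exponent (Theorem 1). In particular, the number of orbits used in [20] for the linear statistic is essentially the true cost of the problem. The same construction shows that dynamic programming is essentially optimal for the exact Pitman and Spearman tests (Theorem 2). Both lower bounds hold for data drawn from a null hypothesis.

The closest previous lower bound is due to Curticapean, Limaye and Srinivasan [10]. Using Sidon sets, they proved that certain monomial symmetric polynomials are VNP-complete. These polynomials are the individual orbit sums of a first order statistic, and the generating function of Pitman's statistic is also of this form. Their result thus already indicates qualitative hardness for specially chosen weights. Our contribution is the optimal exponent for the moments in every rank, its validity on random data, and the treatment of midranks, which cannot be chosen freely. The upper bounds are elementary and in the spirit of [2, 20]. All proofs are in the supplementary material after the references.

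## 2 Basic idea

Attach a feature vector $u_i\in\mathbb Z^{k_1}$ to each index $i\le n$, and let the observations be $x_1,\dots,x_n\in\mathbb Z^{k_2}$. Let the index function $w$ and the data function $h$ be symmetric $d$-linear forms with integer coefficients. Under a resampling $\sigma$, the weighted $v$-statistic is

$$T=\sum_{i_1,\dots,i_d}w(u_{i_1},\dots,u_{i_d})\,h(x_{\sigma(i_1)},\dots,x_{\sigma(i_d)}).$$

It is a homogeneous polynomial of degree $d$ in the entries of the matrix

$$S=S_\sigma=\sum_{i=1}^n u_i\,x_{\sigma(i)}^{\mathsf T}.$$

Every integer-valued pair of index and data functions can be written this way with $k_1=k_2=n$. We keep $w,h,d,k_1,k_2$ fixed and call $k=\min(k_1,k_2)$ the *rank*. Two examples are

$$L=\sum_i\langle u_i,x_{\sigma(i)}\rangle\quad(k_1=k_2=k),\qquad\quad T_d=\sum_{a,b}\omega_a\eta_b\,S_{ab}^{\,d}\quad(d\ge2),$$

where the $\omega_a,\eta_b$ are nonzero integers. The linear statistic $L$ is a sum of $k$ first order statistics. We count it as having rank $k$, and for $k=1$ it is Pitman's statistic. With unit coefficients, $T_2$ is the numerator of the RV coefficient for centered data.

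The exponent $k/(k+1)$ arises from two separate calculations. The upper bound counts multisets of vectors in $\mathbb N^k$ of total weight $O(r)$. For the lower bound, we encode a permanent with $s$ nonzero entries in $O(s)$ observations with coordinates of size about $s^{1/k}$. Then $L$ has range about $s^{1+2/k}$, and its probabilities have about $s$ digits. The number of moments needed to recover such a distribution is only about the geometric mean of these two quantities. Hence $r\approx s^{(k+1)/k}$ moments reveal the permanent.

**Terminology.** We write $[g]=\{1,\dots,g\}$ and $(n)_m=n(n-1)\cdots(n-m+1)$. Outside Section 4, $E$ denotes expectation over a uniform permutation. Hardness for #P refers to polynomial time Turing reductions. The *randomized exponential time hypothesis* (rETH) says that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $e^{cN}$. We use two published results on the permanent of a 0/1 matrix with $s$ ones.

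* Computing it is #P-hard [18].
* Under rETH, no bounded-error randomized algorithm computes it in time $\exp(o(s))$ [11, Theorem 1.3(iii)].

An algorithm *succeeds on random data* if, for every value of the size parameters, it returns the exact answer with probability at least $9/10$ over the data and its own coins.

## 3 Permutation

We begin with the algorithm. Replacing $\sigma$ by $\sigma^{-1}$ exchanges indices and observations, so we may assume $k_1=k$.

**Definition 1.** Let $\lambda$ be a multiset of at most $n$ nonzero vectors of $\mathbb N^k$. Its weight $|\lambda|$ is the sum of all their coordinates. The orbit $[\lambda]$ consists of the sequences $(\alpha_1,\dots,\alpha_n)$ in $\mathbb N^k$ whose nonzero terms form $\lambda$. The orbit sum of $u$ is $u_\lambda=\sum_{[\lambda]}\prod_i u_i^{\alpha_i}$.

**Proposition 1.** Let $\Theta$ be a $k\times k_2$ matrix of indeterminates, and put $y_j=\Theta x_j$. Then

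$$E\langle\Theta,S\rangle^{r}=r!\sum_{|\lambda|=r}\frac{u_\lambda\,y_\lambda}{\mathrm{card}([\lambda])\prod_{\alpha\in\lambda}\alpha!}.\tag{1}$$

All coefficients of (1) can be computed in time $\exp(O(r^{k/(k+1)}))$ times a polynomial in the input length.

For the lower bound, we first turn a permanent into a short list of small observations. The size of the observations determines the final exponent.

**Proposition 2.** Fix $k\ge1$ and $\delta>0$. Let $A$ be a square 0/1 matrix with $s$ ones and no zero row or column. In polynomial time one can construct a positive integer $C_A$ and vectors $x_1,\dots,x_m\in\mathbb Z^k$, where $m=O(s)$ is divisible by 3, such that:

1. $\|x_j\|_\infty=O(s^{1/k+\delta})$ and $\sum_jx_j=0$;
2. the sum $x_B=\sum_{j\in B}x_j$ is nonzero whenever $|B|\in\{1,2\}$;
3. the number of partitions of $[m]$ into triples $B$ with $x_B=0$ is $C_A\operatorname{per}A$.

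**Definition 2.** Take an odd prime $M>3\max_j\|x_j\|_\infty$ with $M=O(s^{1/k+\delta})$, and let $\zeta=e^{2\pi i/M}$. Given counts $c(v)\in\mathbb N$ for $v\in\{0,\dots,M-1\}^k$, with total $n\ge m$, the *instance $I(c)$* has $c(v)$ indices with feature $v$. Its observations are $x_1,\dots,x_m$ followed by $n-m$ zeros. We write $I(a)$ when all counts equal $a$.

**Proposition 3.** On $I(c)$, the quantity $Z(c)=(n)_m\,E\zeta^{L}$ is a polynomial in $c$ of total degree at most $m$. Its restriction $Z(a)$ to equal counts has degree at most $m/3$, and the coefficient of $a^{m/3}$ is

$$(2M^k)^{m/3}\,C_A\operatorname{per}A.$$

As a small illustration, take $x=(1,1,-2)$, $M=7$ and $a=1$. Of the 210 placements of these three observations, 42 give $L\equiv0\pmod 7$, and 28 give each other residue. So $Z=42-28=2M$, which counts the single zero-sum triple.

Next we recover the distribution of $L$ from few moments. The uniqueness behind the following statement is a known bound on the multiplicity of the root 1 of an integer polynomial [6]. We need an algorithmic form, and use a Chebyshev construction of the kind found in [7, 13].

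**Proposition 4.** Let $Y$ take values in $\{0,\dots,R\}$, with probabilities that are multiples of $1/H$, where $R$ and $H$ are given positive integers. Put $b=\lceil\log_2(8H)\rceil$. The distribution of $Y$ can be computed from its moments of order at most $3\sqrt{Rb}\,\log_2(2R)$, in time polynomial in $R$ and $b$.

Statistics of higher order inherit the difficulty of $L$ once $k$ observations are added.

**Proposition 5.** Let $T$ have rank $k$. Suppose it is either $T_d$ or a second order statistic with $w$ and $h$ nondegenerate. Then $EL^r$ in dimension $k$ can be computed in polynomial time from polynomially many moments of $T$. These moments have order $O(r)$ and sample size $n+k$, and their features are bounded by a constant times the larger of $r$ and the original features.

**Table 1: Computing a permanent from permutation moments**

| Step | Operation |
|---|---|
| Input | A 0/1 matrix $A$ with $s$ ones |
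| 1 | Construct $x_1,\dots,x_m$ (Proposition 2) |
| 2 | On $m/3+1$ instances $I(a)$, obtain the moments of $L$ up to order $O(s^{1+1/k+2\delta})$ (Proposition 5) |
| 3 | Recover each distribution (Proposition 4) and evaluate $Z(a)$ |
| 4 | Interpolate in $a$ (Proposition 3) |
| Output | $\operatorname{per}A$ |

**Theorem 1.** Fix a statistic $T$ of rank $k$, and let $\theta=k/(k+1)$.

(a) $ET^r$ can be computed in time $\exp(O(r^\theta))$ times a polynomial in the input length.

Now let $T$ be $L$, or $T_d$ for some $d\ge2$, or any second order statistic with $w$ and $h$ nondegenerate.

(b) Computing $ET^r$ is #P-hard, even when $r$ and all features are written in unary.

(c) Assume rETH and let $0<\varepsilon<\theta$. No algorithm for $ET^r$ with running time $\exp(O(r^{\theta-\varepsilon}))\,(ng)^{O(1)}$ succeeds on random data whose coordinates are independent and uniform on $[g]$.

Parts (b) and (c) remain true under the restriction $n\ge r^C$, for any constant $C$.

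The last sentence covers the regime $n\gg dr$ assumed in [20]. Part (c) also excludes a worst-case algorithm with that running time.

## 4 Bootstrap

In the bootstrap, the weights stay fixed and $\sigma$ is a uniform map from $[n]$ to itself. Its values are independent, so there is no need to list orbits.

**Proposition 6.** For a statistic of fixed order and fixed feature dimensions, the $r$-th bootstrap moment can be computed in time polynomial in $r$ and the input length.

The method of [20] has the same cost for both kinds of resampling. Theorem 1 and Proposition 6 show that the two problems themselves separate as $r$ grows, already for $\sum_iu_ix_{\sigma(i)}$.

## 5 Exact tests

Suppose that $n$ pairs are observed and that both variables take levels in $[g]$. Let $c_a$ and $c'_a$ be the numbers of observations at level $a$ for the two variables.

**Definition 3.** The *Pitman score* of level $a$ is $\rho_a=a$. The *Spearman score* is $\rho_a=\sum_{b<a}c_b-\sum_{b>a}c_b$, which is twice the centered midrank. In either case the *score measure* of $c$ is $\sum_ac_a\delta_{\rho_a}$, where $\delta_y$ is a unit mass at $y$. The test statistic is $L$ with $k=1$, applied to the scores of the two variables.

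Spearman's coefficient equals this statistic up to a factor that permutation leaves unchanged. Midranks are determined by the counts, so we cannot set them equal to the observations of Proposition 2. We overcome this by allowing *negative* counts, for which Definition 3 still makes sense.

**Proposition 7.** For either score there is an integer polynomial $\Psi_r(c,c')$ of degree at most $5r$ that equals $(n)_r\,EL^r$ on every data set with $n\ge r$. For arbitrary integer vectors $c,c'$, its value depends only on their score measures, through the same formula for both scores.

**Proposition 8.** Let $n\ge m$ be odd, and let $x_1,\dots,x_m$ be integers with $|x_j|<M$ and $\sum_jx_j=0$. One can construct an integer vector $c'$ of length $O(m+M)$ whose Spearman score measure is $\sum_j\delta_{2x_j}+(n-m)\delta_0$.

Modulo a prime, negative counts agree with genuine ones. Moreover, the counts of a large random sample are almost uniform modulo that prime. These two facts lead to the second theorem.

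**Theorem 2.** Consider the permutation distribution of Pitman's or Spearman's statistic.

(a) It can be computed in time $\min\{2^n,(n+1)^g\}\,(ng)^{O(1)}$.

(b) For each statistic, computing $\Pr(L\ge t)$ from the data and $t$ is #P-hard, with $g$ written in unary.

(c) Assume rETH, let $0<\varepsilon<1$, and draw the pairs independently and uniformly from $[g]^2$. For each statistic, no algorithm for the distribution with running time $2^{O(g^{1-\varepsilon})}n^{O(1)}$ succeeds on random data. For Pitman's statistic, neither does one with running time $2^{O(n^{1-\varepsilon})}g^{O(1)}$.

**Table 2: Cost of exact resampling, up to polynomial factors**

| Problem | Achieved | Excluded under rETH |
|---|---|---|
| Bootstrap moment, fixed dimensions | polynomial | |
| Permutation moment, rank $k$ | $\exp(O(r^{k/(k+1)}))$ | $\exp(O(r^{k/(k+1)-\varepsilon}))$ |
| Spearman or Pitman distribution, $g$ levels | $2^{O(g\log n)}$ | $2^{O(g^{1-\varepsilon})}$ |
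| Pitman distribution, $n$ pairs | $2^n$ | $2^{O(n^{1-\varepsilon})}$ |

## 6 Conclusion

Under rETH, exact permutation moments of rank $k$ have cost exponent $k/(k+1)$. Orbit enumeration attains this exponent, and random data do not lower it. The results concern exact answers and place no restriction on Monte Carlo approximation. Two questions remain open here: whether the $\varepsilon$ can be removed from the lower bounds, and what the Spearman distribution without ties costs, since its only input is $n$.

## References

[1] Agresti, A., Mehta, C. R., and Patel, N. R. (1990), Exact inference for contingency tables with ordered categories, J. Amer. Statist. Assoc. 85.

[2] Barvinok, A. (1996), Two algorithmic results for the traveling salesman problem, Math. Oper. Res. 21.

[3] Behrend, F. A. (1946), On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. 32.

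[4] Beneš, V. E. (1965), Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press.

[5] Boix-Adserà, E., Brennan, M., and Bresler, G. (2019), The average-case complexity of counting cliques in Erdős–Rényi hypergraphs, FOCS.

[6] Borwein, P., Erdélyi, T., and Kós, G. (1999), Littlewood-type problems on [0,1], Proc. London Math. Soc. 79.

[7] Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999), Bounds for small-error and zero-error quantum algorithms, FOCS.

[8] Chen, X., Zhang, R., and Liu, L. (2025), On computing and the complexity of computing higher-order U-statistics, exactly, arXiv:2508.12627.

[9] Curticapean, R. (2018), Block interpolation: a framework for tight exponential-time counting complexity, Inform. and Comput. 261.

[10] Curticapean, R., Limaye, N., and Srinivasan, S. (2022), On the VNP-hardness of some monomial symmetric polynomials, FSTTCS.

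[11] Dell, H., Husfeldt, T., Marx, D., Taslaman, N., and Wahlén, M. (2014), Exponential time complexity of the permanent and the Tutte polynomial, ACM Trans. Algorithms 10; arXiv:1206.1775.

[12] Gemmell, P., and Sudan, M. (1992), Highly resilient correctors for polynomials, Inform. Process. Lett. 43.

[13] Kahn, J., Linial, N., and Samorodnitsky, A. (1996), Inclusion-exclusion: exact and approximate, Combinatorica 16.

[14] Lipton, R. (1991), New directions in testing, in Distributed Computing and Cryptography, DIMACS Series 2.

[15] Lovász, L., and Plummer, M. D. (1986), Matching Theory, North-Holland.

[16] Marx, D., and Sidiropoulos, A. (2014), The limited blessing of low dimensionality, SoCG.

[17] Pagano, M., and Tritchler, D. (1983), On obtaining permutation distributions in polynomial time, J. Amer. Statist. Assoc. 78.

[18] Valiant, L. G. (1979), The complexity of computing the permanent, Theoret. Comput. Sci. 8.

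[19] van de Wiel, M. A., and Di Bucchianico, A. (2001), Fast computation of the exact null distribution of Spearman's ρ and Page's L statistic for samples with and without ties, J. Statist. Plann. Inference 92.

[20] Zhou, C., Park, J., and Fu, Y. (2012), Fast resampling weighted v-statistics, NIPS.

## Supplementary material

We use two standard tools.

**Möbius inversion.** For any functions $f_1,\dots,f_m$ on $[n]$,

$$\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_jf_j(i_j)=\sum_\pi\prod_{B\in\pi}\Big[(-1)^{|B|-1}(|B|-1)!\sum_{i=1}^n\prod_{j\in B}f_j(i)\Big],\tag{2}$$

where $\pi$ runs over the set partitions of $[m]$.

**Self-correction [12, 14].** Let $F$ be an integer polynomial of degree at most $\Delta$, let $p>10(\Delta+1)$ be prime, and let $V$ be an affine subspace over $\mathbb F_p$. Suppose a routine returns $F(z)\bmod p$ with probability at least $0.89$ for uniform $z\in V$.

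To evaluate $F$ at a prescribed $z_0\in V$, choose a uniform direction $z_1$ parallel to $V$ and call the routine at $z_0+tz_1$ for all $t\ne0$. Each of these points is uniform on $V$. By Markov's inequality, with probability at least $0.67$ fewer than a third of the answers are wrong. Berlekamp–Welch decoding then recovers $F$ on the line, and hence at $z_0$. Repetition makes the failure probability exponentially small.

If $z_0$ is an integer point and $F(z_0)$ has polynomially many digits, the Chinese remainder theorem gives $F(z_0)$ from polynomially many primes of polynomial size.

### Proof of Proposition 1

We have $\langle\Theta,S\rangle=\sum_i\langle u_i,y_{\sigma(i)}\rangle$. By the multinomial theorem, its $r$-th power is

$$r!\sum\prod_i\frac{u_i^{\alpha_i}\,y_{\sigma(i)}^{\alpha_i}}{\alpha_i!},$$

summed over sequences $(\alpha_i)$ of total weight $r$. For a sequence in $[\lambda]$, the expectation of $\prod_iy_{\sigma(i)}^{\alpha_i}$ is $y_\lambda/\mathrm{card}([\lambda])$. This gives (1).

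The orbit sums of the first $i$ features satisfy

$$u^{(i)}_\lambda=u^{(i-1)}_\lambda+\sum_{\text{distinct }\alpha\in\lambda}u_i^\alpha\,u^{(i-1)}_{\lambda\setminus\alpha},$$

starting from $u^{(0)}_\emptyset=1$ and $u^{(0)}_\lambda=0$ for $\lambda\neq\emptyset$. The same recursion computes $y_\lambda$, a polynomial of degree at most $r$ in a fixed number of variables. All numbers involved have polynomially many digits.

It remains to count the $\lambda$ of weight at most $r$. For $0<t\le1$, their number is at most $e^{tr}\prod_{\alpha\ne0}(1-e^{-t|\alpha|})^{-1}$. The logarithm of the product is

$$\sum_{j\ge1}\frac{(1-e^{-tj})^{-k}-1}{j}\le\sum_{j\ge1}\frac{(1+1/(tj))^k-1}{j}\le 2^kt^{-k}\sum_{j\ge1}j^{-2}.$$

Taking $t=r^{-1/(k+1)}$ gives the bound. ∎

### Proof of Proposition 2

We route the graph of $A$ through a grid of large constant dimension, an idea used for lower bounds in [16]. We then use Behrend's convexity argument [3] to make each edge recognizable from a sum. Fix a multiple $D$ of $k$ with $D\ge8/\delta$. Constants below may depend on $D$.

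*Step 1: bounded degree.* The permanent counts the perfect matchings of a bipartite graph with $s$ edges and equal sides. Replace a vertex $v$ of degree above 3 by a path $v'zv''$, attaching two of its edges to $v'$ and the others to $v''$. In a perfect matching, $z$ covers one of $v',v''$ and an old edge covers the other. So the number of perfect matchings is unchanged, and the sides remain equal. After $O(s)$ such steps, all degrees are at most 3.

*Step 2: routing.* Place each side injectively in $[K]^D$, where $K=O(s^{1/D})$. By König's edge coloring theorem, which has a polynomial time proof [15], the edges split into three matchings. Extend each matching to a permutation of $[K]^D$.

Any permutation of $[K]^D$ is a product of $2D-1$ permutations, each changing at most one coordinate of every point [4]. This is trivial for $D=1$. For $D>1$, write its moves as $(a,y)\mapsto(a',y')$ with $a,a'\in[K]$. The pairs $(y,y')$ form a $K$-regular bipartite multigraph, which has a proper edge coloring with $K$ colors. Route a move of color $e$ as

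$$(a,y)\to(e,y)\to(e,y')\to(a',y').$$

The outer steps are permutations that change one coordinate. For each $e$, the middle step is a permutation of $[K]^{D-1}$, so induction applies.

Replace every edge by a path of length $2D-1$ on new vertices that follows its route. Odd subdivision preserves bipartiteness, equality of the sides and the number of perfect matchings. We obtain a graph $G$ with $O(s)$ edges and degrees between 1 and 3. Each vertex $v$ has a position $\phi(v)\in[K]^D$, and each position holds at most $2+3(2D-2)\le6D$ vertices. Assign to each edge a *direction* $e\in[D]$ such that the positions of its ends agree outside coordinate $e$.

*Step 3: labels.* Number the vertices at each position. The *type* of $v$ consists of this number and the set of pairs $(e,\phi_e(v))$, where $e$ runs over the directions of the edges at $v$. There are $O(K^3)$ types. Encode them by distinct integers $\tau(v)=O(K^3)$, and set

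$$\ell(v)=\begin{cases}(\phi(v),\ \|\phi(v)\|_2^2,\ \tau(v),\ 0)&v\text{ on the left},\\ (\phi(v),\ \|\phi(v)\|_2^2,\ 0,\ \tau(v))&v\text{ on the right}.\end{cases}$$

Let $v,y$ be left vertices and $v',y'$ right vertices, where $yy'$ is an edge. We claim that

$$\ell(v)+\ell(v')=\ell(y)+\ell(y')\quad\Longrightarrow\quad v=y,\ \ v'=y'.\tag{3}$$

The hypothesis gives $\tau(v)=\tau(y)$ and $\tau(v')=\tau(y')$. It also gives $\phi(v)=\phi(y)+z$ and $\phi(v')=\phi(y')-z$ for some $z$. If $e$ is the direction of $yy'$, equality of types forces $z_e=0$. Hence $\langle z,\phi(y)-\phi(y')\rangle=0$, and the coordinate of squared norms gives $2\|z\|_2^2=0$. Position and type determine a vertex, so (3) follows.

*Step 4: triples.* Form the following items in $\mathbb Z^{D+4}$, treating copies as distinct items.

* For a left vertex $v$: one primary item $(\ell(v),1)$ and $\deg v-1$ spare items $(\ell(v),2)$.
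* For a right vertex $v$: one primary item $(\ell(v),4)$ and $\deg v-1$ spare items $(\ell(v),3)$.
* For an edge $yy'$: one item $(-\ell(y)-\ell(y'),-5)$.

There are $m=3|E(G)|$ items. Their label parts sum to zero, because each vertex $v$ has $\deg v$ items. Their last coordinates sum to the number of right vertices minus the number of left vertices, which is zero.

The last coordinate excludes zero sums of one or two items. For three items it permits only the patterns $(1,4,-5)$ and $(2,3,-5)$. By (3), a zero-sum triple is therefore an edge item together with either the primary items of its ends or one spare item from each end.

In a partition into such triples, the edges that use primary items form a perfect matching. Given that matching, the spare items at $v$ can be assigned to its other edges in $(\deg v-1)!$ ways. So the number of partitions is $C_A\operatorname{per}A$, with $C_A=\prod_v(\deg v-1)!$.

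*Step 5: packing.* Divide the $D$ position coordinates equally into $k$ groups, and add the four other coordinates to the first group. Map a group $(z_1,z_2,\dots)$ to the integer

$$z_1+K_1z_2+K_1K_2z_3+\cdots,$$

where $K_i$ is one more than three times the largest $|z_i|$ among the items. This map is linear. If it sends a sum of at most three items to zero, then successive reduction modulo $K_1,K_2,\dots$ shows that the coordinates in that group were already zero.

The packed items lie in $\mathbb Z^k$. Their entries are $O(K^{D/k}\cdot K^2\cdot K^3\cdot K^3)=O(s^{1/k+\delta})$. ∎

### Proof of Proposition 3

On $I(c)$ we have $L=\sum_{j\le m}\langle u_{i_j},x_j\rangle$, where $(i_1,\dots,i_m)$ is a uniform tuple of distinct indices. By (2),

$$Z(c)=\sum_\pi\prod_{B\in\pi}\Big[(-1)^{|B|-1}(|B|-1)!\sum_vc(v)\,\zeta^{\langle v,x_B\rangle}\Big].$$

This is a polynomial of degree at most $m$. If all counts equal $a$, the inner sum is $aM^k$ when $x_B\equiv0\pmod M$, and is zero otherwise.

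For $|B|\le3$, the choice of $M$ makes this congruence equivalent to $x_B=0$. Thus every block of a contributing partition has size at least 3. The partitions with $m/3$ blocks are exactly the partitions into zero-sum triples, and each contributes $(2aM^k)^{m/3}$. ∎

### Proof of Proposition 4

We construct a polynomial $P$ with $P(0)=1$ and $|P(y)|\le1/(4H)$ for $y=1,\dots,R$. If $b\ge R$, take $P(y)=\prod_{j\le R}(1-y/j)$. Otherwise let $q=\lceil\sqrt{Rb}\,\log_2(2R)\rceil$, let $\mathcal C_q$ be the Chebyshev polynomial of degree $q$, and take

$$P(y)=\prod_{j=1}^b\Big(1-\frac yj\Big)\cdot\mathcal C_q\Big(\frac{R+b-2y}{R-b}\Big)\Big/\,\mathcal C_q\Big(\frac{R+b}{R-b}\Big).$$

This vanishes at $1,\dots,b$. For $b<y\le R$, the product is at most $R^b$ in absolute value, and the Chebyshev numerator is at most 1 in absolute value. With $z=\sqrt{b/R}$, the denominator is at least

$$\frac12\Big(\frac{1+z}{1-z}\Big)^q\ge\frac12\,2^{zq}\ge\frac12(2R)^b.$$

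Hence $|P(y)|\le2^{1-b}\le1/(4H)$. In both cases $\deg P\le3\sqrt{Rb}\,\log_2(2R)$.

Suppose $\Pr(Y=i)$ is known for all $i<t$. The given moments determine

$$EP(Y-t)-\sum_{i<t}\Pr(Y=i)\,P(i-t),$$

and this number is within $1/(4H)$ of $\Pr(Y=t)$. Rounding it to the nearest multiple of $1/H$ gives $\Pr(Y=t)$ exactly. We do this for $t=0,\dots,R$. All the rational numbers used have length polynomial in $R$ and $b$. ∎

### Proof of Proposition 5

A nondegenerate symmetric bilinear form becomes diagonal, with nonzero integer entries, after a suitable integer substitution of the features. So it is enough to treat $T_d$. Set all feature coordinates beyond the first $k$ to zero. For a polynomial $f$, write $\Phi_f=\sum_\sigma f(S_\sigma)$.

*One added observation gives high derivatives.* Append $u_{n+1}=x_{n+1}=t\,\mathbf e_a$, where $\mathbf e_a$ is a unit coordinate vector. The permutations that fix $n+1$ contribute $\sum_\sigma f(S_\sigma+t^2\mathbf e_a\mathbf e_a^{\mathsf T})$. For every other permutation, the matrix is affine in $t$, so the contribution has degree at most $\deg f$ in $t$.

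Consequently, if $2J>\deg f$, the coefficient of $t^{2J}$ in the enlarged sum is $\Phi_{\partial^Jf/J!}$ on the original data, where $\partial=\partial/\partial S_{aa}$. It is found by interpolation at $t=0,\dots,2\deg f$.

*Isolating the diagonal.* Put

$$Q_a=T_d-\sum_{i\le a}\omega_i\eta_iS_{ii}^d.$$

This polynomial does not involve $S_{11},\dots,S_{aa}$. Let $\mathcal F_a$ consist of the products of a power of $Q_a$ with a monomial in $S_{11},\dots,S_{aa}$. We reduce $\mathcal F_a$ to $\mathcal F_{a-1}$.

Write $y=S_{aa}$ and $\gamma=\omega_a\eta_a$, so that $Q_{a-1}=\gamma y^d+Q_a$. A member of $\mathcal F_a$ has the form $Uy^{l-dj}Q_a^j$, where $U$ is a monomial in the earlier diagonal entries. Put $e=\deg U+l$. For an integer $\nu>e$, let $J=d\nu-l$. Since $d\ge2$, we have $2J>d\nu+\deg U$. So the preceding step applies to $UQ_{a-1}^\nu\in\mathcal F_{a-1}$. The binomial theorem gives

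$$\frac{\partial^J(UQ_{a-1}^\nu)}{\gamma^\nu J!}=\sum_{0\le i\le l/d}\gamma^{-i}\binom\nu i\binom{d\nu-di}{l-di}\,Uy^{l-di}Q_a^i.$$

The $i$-th coefficient is a polynomial in $\nu$ of degree exactly $l-(d-1)i$. These degrees are distinct and at most $l$. Hence the equations for $\nu=e+1,\dots,e+1+l$ have full column rank, and they determine $\Phi$ for every $Uy^{l-di}Q_a^i$.

This reduction makes polynomially many queries, each of degree $O(e+1)$ and with one more observation. After $k$ rounds we reach $\mathcal F_0$, which consists of the powers of $T_d$. Finally, $L^r=(S_{11}+\dots+S_{kk})^r$ is a linear combination of at most $(r+1)^k$ members of $\mathcal F_k$ of degree $r$. ∎

### Proof of Theorem 1

(a) The power $T^r$ is a homogeneous polynomial of degree $dr$ in a fixed number of entries of $S$, where $d=1$ for $L$. Proposition 1, applied with order $dr$, gives the expectations of all its monomials.

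(b) We may assume that $A$ has no zero row or column. Apply Proposition 2 and take $m/3+1$ distinct integers $a\ge m$ of polynomial size. On $I(a)$ we have $|L|\le kmM^2$, and all probabilities are multiples of $1/(n)_m$. Proposition 4 therefore applies to $Y=L+kmM^2$, with

$$R=O(s^{1+2/k+2\delta}),\qquad b=O(s\log s).$$

It requires moments of order

$$O\big(s^{1+1/k+\delta}\log^{3/2}s\big)=O\big(s^{1/\theta+2\delta}\big).$$

If $T\neq L$, Proposition 5 obtains these from moments of $T$ whose orders are larger by at most a constant factor.

The distribution gives $Z(a)$ exactly, as an element of the field $\mathbb Q(\zeta)$ of degree $M-1$. Interpolation and Proposition 3 then give $\operatorname{per}A$. The reduction is deterministic and takes polynomial time. All features, orders and sample sizes are bounded by polynomials in $s$. This proves (b).

The orders depend on $a$ only through $\log n$. Taking $a$ near a large enough power of $s$ therefore ensures $n\ge r^C$ in every query.

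(c) The quantity $n!\,ET^r$ is an integer polynomial of degree at most $2dr$ in the feature coordinates. For a prime $p$, uniform data on $[p]$ are uniform modulo $p$. So self-correction, with $g=p$, turns the supposed algorithm into one that answers every query of part (b) with exponentially small error probability. This step changes neither $n$ nor $r$.

Take $\delta=\varepsilon/4$. Since

$$(1/\theta+2\delta)(\theta-\varepsilon)\le1-\varepsilon+2\delta=1-\varepsilon/2,$$

we obtain $\operatorname{per}A$ in randomized time $\exp(O(s^{1-\varepsilon/2}))$. This contradicts rETH. ∎

### Proof of Proposition 6

By independence, the bootstrap expectation of $\exp\langle\Theta,S\rangle$ is

$$\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^n\exp(u_i^{\mathsf T}\Theta x_j)\Big).$$

Truncate each factor and each partial product at degree $dr$. There are $k_1k_2$ variables, so this takes polynomial time. The coefficients give the expectations of all monomials in $T^r$. ∎

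### Proof of Proposition 7

Let $z_i$ and $z'_i$ be the scores of the two variables. Group the index tuples in $L^r$ by their pattern of equalities, as in [20]. For $n\ge r$ this gives

$$(n)_r\,EL^r=\sum_\pi\frac{(n)_r}{(n)_{|\pi|}}\,W_\pi(z)\,W_\pi(z'),\qquad W_\pi(z)=\sum_{(i_B)\text{ distinct}}\ \prod_{B\in\pi}z_{i_B}^{|B|},\tag{4}$$

where $\pi$ runs over the set partitions of $[r]$. This identity holds for any real scores.

By (2), $W_\pi$ is an integer polynomial in the power sums $P_e=\sum_ac_a\rho_a^e$, $e\ge1$, and the subscripts in each of its terms add up to $r$. Each $P_e$ is a moment of the score measure, and is an integer polynomial in $c$ of degree at most $e+1\le2e$. The ratio in (4) is an integer polynomial of degree at most $r$ in the total mass $n=\sum_ac_a$. Substituting these expressions defines $\Psi_r$, of degree at most $5r$. ∎

### Proof of Proposition 8

Describe the counts by a walk $y_0=-n/2,\ y_1,\ \dots,\ y_g=n/2$ in $\mathbb Z+\frac12$, with $c'_a=y_a-y_{a-1}$. The Spearman score of level $a$ is then $y_{a-1}+y_a$. Thus a step $y\to y'$ places mass $y'-y$ at the point $y+y'$. Three kinds of moves are useful.

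* The step $x-\frac12\to x+\frac12$ places unit mass at $2x$.
* The double step $y\to-y\to y+1$, and its reverse, move the walk by one unit and place mass only at 0 and 1.
* A step and its reverse place masses that cancel.

Begin with $-n/2\to\frac12$. Perform the step $x_j-\frac12\to x_j+\frac12$ for each $j$, in increasing order of $x_j$, and return to $\frac12$. Use double steps for all travel in between. Finish with $\frac12\to-n/2\to n/2$. The walk has $O(m+M)$ steps, and its measure is

$$\sum_j\delta_{2x_j}+\beta_0\delta_0+\beta_1\delta_1$$

for some $\beta_0,\beta_1$. Its first moment is $\sum_a(y_a^2-y_{a-1}^2)=0$. Since $\sum_jx_j=0$, this gives $\beta_1=0$. Its total mass is $n$, so $\beta_0=n-m$. ∎

### Proof of Theorem 2

(a) This is the usual dynamic program. Assign observations to indices one at a time, recording the partial sum and how many observations of each level have been used. There are at most $\prod_a(c'_a+1)\le\min\{2^n,(n+1)^g\}$ usage vectors and polynomially many partial sums.

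*Common reduction.* Apply Proposition 2 with $k=1$, and put $R=2mM^2$. Take $m/3+1$ distinct odd integers $a\ge R$ of polynomial size. The instance $I(a)$ has odd sample size $n_0=aM\ge R$. On it, $L$ takes values among $R+1$ consecutive integers. So the moments of order $r\le R$ give its distribution by a Vandermonde system, and these distributions give $\operatorname{per}A$ by Proposition 3.

We claim that these moments are obtained from values of $\Psi_r$ at integer vectors $c,c'$ of length $g=O(s^{1+\delta})$, each with total $n_0$.

For Pitman's score, use the levels $u_i+1$ and $x_j+M$. This changes $L$ by a known constant.

For Spearman's score, let $c$ have $M$ entries equal to $a$, and take $c'$ from Proposition 8. Pad both with zeros to a common length. Their score measures are the counting measures of the numbers $a(2u_i-M+1)$ and $2x_j$ of $I(a)$. Since $\sum_jx_j=0$, the linear statistic of these numbers is $4aL$. By (4),

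$$\Psi_r(c,c')=(n_0)_r\,(4a)^r\,EL^r.$$

This proves the claim. These values have polynomially many digits. It therefore suffices to compute them modulo polynomially many primes $p>10(5R+1)$ of polynomial size.

(b) Replace each entry of $c$ and $c'$ by its residue in $\{0,\dots,p-1\}$. Add multiples of $p$ to the first entries so that both totals become $n_0+gp$. The results are the counts of a genuine data set of polynomial size, with the same value of $\Psi_r$ modulo $p$. Polynomially many tail probabilities give its permutation distribution, and hence $\Psi_r$.

(c) *The bound in $g$.* We use the near-uniformity of sums modulo a prime, a device also used in [5]. Choose $n\equiv n_0\pmod p$ of polynomial size with $n\ge g^2p^3$. Let $V\subset\mathbb F_p^{2g}$ consist of the pairs of vectors whose two totals are both $n$.

Consider the count vector of $n$ independent uniform elements of $[g]$. Its Fourier coefficient modulo $p$ at a nonconstant frequency $\xi\in\mathbb F_p^g$ has absolute value

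$$\Big|\frac1g\sum_ae^{2\pi i\xi_a/p}\Big|^n\le\Big(1-\frac{2-2\cos(\pi/p)}g\Big)^n\le e^{-4n/(gp^2)}\le e^{-4gp}.$$

The constant frequencies only record the total. Hence, for random data, the pair of count vectors modulo $p$ is within total variation distance $2p^ge^{-4gp}<0.005$ of the uniform distribution on $V$.

Given a point of $V$, sample both count vectors from the multinomial distribution conditioned on those residues. The condition has positive probability because $n\ge gp$. Dynamic programming over partial totals, with weights $1/c_a!$, performs this sampling in polynomial time with negligible error. Then list the values of each variable in an independent uniform order.

If the point of $V$ was uniform, the resulting data are within total variation distance $0.01$ of random data. The supposed algorithm thus gives $\Psi_r\bmod p$ with probability at least $0.89$. Self-correction gives $\Psi_r(c,c')\bmod p$ at the required point. With $\delta=\varepsilon/4$, we obtain $\operatorname{per}A$ in time $\exp(O(s^{(1+\delta)(1-\varepsilon)}))=\exp(o(s))$, contradicting rETH.

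*The bound in $n$.* Apply self-correction to the polynomials $n!\,EL^r$ in the data values, as in Theorem 1(c). The supposed algorithm then gives every moment of polynomially bounded order, and hence the distribution, for any integer data bounded by a polynomial in $s$. The time is $2^{O(n^{1-\varepsilon})}s^{O(1)}$.

The instances $I(a)$ have too many observations for this purpose. We replace them by block interpolation, following the idea of [9]. Take $\delta=\varepsilon/4$, and choose $M$ in Definition 2 so that also $M>m$. Divide $\{0,\dots,M-1\}$ into $\Gamma=O(s^{1-\delta})$ blocks of size at most $\lceil s^{2\delta}\rceil$. On block $i$, put $c(v)=1+a_i$.

By Proposition 3, $Z$ is a polynomial of total degree at most $m$ in $a_1,\dots,a_\Gamma$. Newton's formula, with forward differences $\Delta^\beta$, reads

$$Z=\sum_{\beta\in\mathbb N^\Gamma,\ |\beta|\le m}(\Delta^\beta Z)(0)\prod_i\binom{a_i}{\beta_i}.$$

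It uses only the values at nonnegative integer points with $\sum_ia_i\le m$. There are at most $(m+1)^\Gamma$ such points, and each defines an instance with

$$m<n\le M+m\lceil s^{2\delta}\rceil=O(s^{1+2\delta}).$$

After evaluating them, substitute $a_1=\dots=a_\Gamma=a-1$ and read off the coefficient of $a^{m/3}$. This computes $\operatorname{per}A$ in time

$$\exp\big(O(s^{1-\delta}\log s+s^{(1+2\delta)(1-\varepsilon)})\big)=\exp(o(s)),$$

again contradicting rETH. ∎
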